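\documentclass[a4paper]{book}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[chapter]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\begin{document}
\title{The Cost of Low Modes Forcing\\ for the Navier-Stokes Equation on the Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We estimate the size of the controls that steer the 2D Navier-Stokes equation on a rectangle, under Lions boundary conditions, by forcing eight modes. Between states of finite enstrophy, precision $\varepsilon$ in $\mathbf L^2$ costs at most a power of $1/\varepsilon$, uniformly in the viscosity $\nu\le1$. For fixed $0<\nu\le1$ and an external force with finitely many modes, we determine the cost for every target up to powers: apart from logarithmic factors, it lies between two powers of the number of modes needed to approximate the target with precision comparable to $\varepsilon$. Under these assumptions, an analytic target costs only a power of $\log(1/\varepsilon)$.

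\tableofcontents

\chapter{Introduction}
A. Agrachev and A. Sarychev \cite{AS,AS2} found that a force acting on a few Fourier modes controls a fluid on the two dimensional torus. S. Rodrigues \cite{Rod} proved the same on a rectangle. These theorems say that a control exists. Here we ask how large it has to be.

The system is
\begin{align}
u_t+(u\cdot\nabla)u+\nabla p&=\nu\Delta u+F(x)+v(t,x),\qquad \nabla\cdot u=0\quad\text{in }R,\label{ns}\\
u\cdot\mathbf n&=0,\qquad\nabla^\bot\cdot u=0\quad\text{on }\partial R,\label{bc}
\end{align}
where $R=(0,a)\times(0,b)$, $\nabla^\bot=(-\partial_2,\partial_1)$, $F$ is a given force and $v$ is the control. When $\nu=0$ the second boundary condition is dropped. For $k\in\{1,2,\dots\}^2$ put
$$
e_k=\sin\frac{k_1\pi x_1}{a}\sin\frac{k_2\pi x_2}{b},\qquad
\lambda_k=\pi^2\Bigl(\frac{k_1^2}{a^2}+\frac{k_2^2}{b^2}\Bigr),\qquad W_k=\nabla^\bot e_k .
$$
The $W_k$ are the eigenfunctions of the Stokes operator. The spaces $H$ and $V$ are the closures of their span in the norms $|u|=\|u\|_{L^2(R)}$ and $\|u\|=\|\nabla^\bot\cdot u\|_{L^2(R)}$. We write $P_N$ for the orthogonal projection onto the modes with $\lambda_k\le N^2$. The controlled modes are the eight used in \cite{Rod}:
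$$
v=\sum_{k\in\mathcal K^1}v_k(t)W_k,\qquad \mathcal K^1=\{1,2,3\}^2\setminus\{(3,3)\},\qquad \|v\|_\infty=\max_k\|v_k\|_{L^\infty(0,T)}.
$$

For $\nu>0$ it is shown in \cite{Rod} that such controls can prescribe $P_Nu(T)$ exactly (\emph{controllability in observed component}), and can bring $u(T)$ within $\varepsilon$ of any target (\emph{$\mathbf L^2$-approximate controllability}). The method has been extended to three dimensions \cite{Shi,PR}, to the Euler equation \cite{AS2,Rod2}, to tracking \cite{KNRT} and to localized forces \cite{Loc}. To our knowledge, no polynomial bound on the control in terms of $N$ or $1/\varepsilon$ was known in any of these settings. In the usual proof, each step of an induction replaces a control by a much larger one, and the number of steps grows with $N$. The other known proof, V. Nersesyan's linear test \cite{Ner}, uses a density argument for the linearized equation and gives no rate.

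We prove the following. In all three theorems the exponent $C$ depends only on $R$, and $0<\varepsilon\le1/10$.

\begin{Theorem}\label{T1}
Let $0\le\nu\le1$, $0<T\le1$ and $M,N\ge1$. Let $u_0,u_1,F\in V$ have $V$-norms at most $M$. If $\nu=0$, suppose also that $u_0$ and $F$ have bounded vorticity. Then there is a piecewise constant control whose solution from $u_0$ satisfies
$$
P_Nu(T)=P_Nu_1,\qquad |u(T)-u_1|\le\varepsilon,\qquad \|v\|_\infty\le\Bigl(\frac{MN}{\varepsilon T}\Bigr)^C .
$$
\end{Theorem}

This bound does not depend on the viscosity. For comparison, approximate control of the heat equation from a subdomain has a cost exponential in a power of $1/\varepsilon$ \cite{FZ}. If we allow dependence on $\nu$, precision becomes much cheaper.

\begin{Theorem}\label{T2}
In the setting of Theorem \ref{T1}, suppose that $\nu>0$ and $u_1,F\in P_NH$. Then there is a piecewise constant control with
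$$
P_Nu(T)=u_1,\qquad |u(T)-u_1|\le\varepsilon,\qquad \|v\|_\infty\le\Bigl(\frac{MN\log(1/\varepsilon)}{\nu T}\Bigr)^C .
$$
\end{Theorem}

This gives the order of the cost for each individual target $u_1\in H$. Put
\begin{align*}
\mathrm{Cost}(\varepsilon)&=\inf\{\|v\|_\infty : |u(T)-u_1|\le\varepsilon\},\\
N(\varepsilon)&=\min\{N\ge1:|u_1-P_Nu_1|\le\varepsilon\}.
\end{align*}

\begin{Theorem}\label{T3}
Fix $0<\nu\le1$, $T>0$, $u_0\in V$, and a force $F$ that is a finite sum of modes. For every $u_1\in H$,
$$
c_1\Bigl(\frac{N(2\varepsilon)}{\log(1/\varepsilon)}\Bigr)^{1/3}\le1+\mathrm{Cost}(\varepsilon)\le C_1\bigl(N(\varepsilon/2)\log(1/\varepsilon)\bigr)^C,
$$
where $c_1,C_1>0$ depend only on $R,\nu,T,u_0,F$ and $|u_1|$.
\end{Theorem}

The two inequalities show at once that the cost measures the regularity of the target.

\begin{Corollary}
In the setting of Theorem \ref{T3}, as $\varepsilon\to0$ and $N\to\infty$:
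\begin{enumerate}
\item $\mathrm{Cost}(\varepsilon)=O(\varepsilon^{-p})$ for some $p$ if and only if $|u_1-P_Nu_1|=O(N^{-\sigma})$ for some $\sigma>0$;
\item $\mathrm{Cost}(\varepsilon)=O(\varepsilon^{-p})$ for all $p>0$ if and only if $|u_1-P_Nu_1|=O(N^{-\sigma})$ for all $\sigma$;
\item $\mathrm{Cost}(\varepsilon)=O(\log^p(1/\varepsilon))$ for some $p$ if and only if $|u_1-P_Nu_1|=O(e^{-N^\sigma})$ for some $\sigma>0$.
\end{enumerate}
\end{Corollary}

We do not find the best exponents, and we prove no lower bound for $\nu=0$.

In Chapter \ref{Ch2} we linearize the Euler equation around a single mode. We call the resulting linear flows \emph{turns}. Linearizing around a large auxiliary flow is J.-M. Coron's return method \cite{Cor}, which was brought to low modes forcing in \cite{Ner}.

Chapter \ref{Ch3} contains the main new step. The usual induction produces high modes by differentiation. We produce them by stretching, which multiplies frequencies, so frequency $N$ is reached by turns of total length $O(\log N)$. Every function in a weighted Sobolev space is split into a low mode part and finitely many pieces, each contracted by one of finitely many flows, and the splitting is then repeated. The estimate for one flow is of the kind used for transfer operators in \cite{FRS,BFP}. The repetition is modelled on the covering property of iterated function systems and blenders \cite{BD}.

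In Chapter \ref{Ch4} we imitate this linear construction with the nonlinear system, using short impulses as in \cite{GHM}, and prove Theorem \ref{T1}.

In Chapter \ref{Ch5} we prove Theorems \ref{T2} and \ref{T3}. We control many modes exactly, by a topological argument in the spirit of the solid controllability of \cite{AS,Rod}, and let viscosity remove the others, as in \cite{LR}. The lower bound comes from the analytic smoothing of C. Foias and R. Temam \cite{FT}.

\chapter{Vorticity, Turns and Saturation.}\label{Ch2}
From now on $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $R$ and on objects chosen once and for all in terms of $R$.

\section{The Spaces.}
Let $\mathbb T=\mathbb R^2/(2a\mathbb Z\times2b\mathbb Z)$. A function on $\mathbb T$ is called \emph{odd} if it is real and odd in each variable. Let $H^\sigma$ be the space of odd distributions with finite norm
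$$
\|\zeta\|_\sigma=\|(-\Delta)^{\sigma/2}\zeta\|_{L^2(R)}.
$$
The vorticity $\omega=\nabla^\bot\cdot u$ extends to an odd function, and $|u|=\|\omega\|_{-1}$, $\|u\|=\|\omega\|_0$. We keep the notation $P_N$ for vorticities, and put
$$
E_N=P_NH^0,\qquad E=\operatorname{span}\{e_k:k\in\mathcal K^1\}.
$$
Let $\{h,\zeta\}=\nabla^\bot h\cdot\nabla\zeta$ and $B(\zeta,\zeta')=\{\Delta^{-1}\zeta,\zeta'\}$. System \eqref{ns}--\eqref{bc} becomes
\begin{equation}\label{vort}
\omega_t+B(\omega,\omega)=\nu\Delta\omega+\varphi+f,\qquad \varphi=\nabla^\bot\cdot F,\quad f=\nabla^\bot\cdot v\in E.
\end{equation}
The norm $\|f\|_\infty=\sup_t\|f(t)\|_0$ is equivalent to $\|v\|_\infty$.

We use the standard theory of this equation. For $\nu>0$ and $\omega(0),\varphi\in H^0$ there is a solution in $C([0,T],H^0)\cap L^2(0,T,H^1)$. It is unique among weak solutions, and depends continuously on the control in these norms \cite[Chapter 2]{Rod}. For $\nu=0$ and bounded $\omega(0),\varphi$ there is a unique bounded solution, which depends continuously on the control in $C([0,T],H^{-1})$ \cite{Yud}. Whenever $\nu=0$, boundedness of these data is understood. In both cases
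\begin{equation}\label{ens}
\|\omega(t)\|_0\le\|\omega(0)\|_0+\int_0^t\|\varphi+f\|_0\,dt'.
\end{equation}

\section{The Operators $B$ and $L_h$.}
For a function $\mu$ of the wave vector $\xi$, we denote by $e^\mu$ the Fourier multiplier with symbol $e^{\mu(\xi)}$.

\begin{Lemma}\label{bil}
If $\mu\ge0$ is radial and $\mu(\xi+\xi')\le\mu(\xi)+\mu(\xi')$, then
$$
\|e^\mu B(\zeta,\zeta')\|_{-3/2}\le C\|e^\mu\zeta\|_0\|e^\mu\zeta'\|_0,
$$
with $C$ independent of $\mu$.
\end{Lemma}
\begin{proof}
We have $B(\zeta,\zeta')=\nabla\cdot(w\zeta')$ with $w=\nabla^\bot\Delta^{-1}\zeta$. Since $H^{1/2}(\mathbb T)\subset L^4$,
$$
\|w\zeta'\|_{H^{-1/2}(\mathbb T)}\le C\|w\zeta'\|_{L^{4/3}}\le C\|w\|_{H^1(\mathbb T)}\|\zeta'\|_{L^2}.
$$
Apply this product estimate to the functions with Fourier coefficients $e^\mu|\hat w|$ and $e^\mu|\hat\zeta'|$, and use the subadditivity of $\mu$.
\end{proof}

For a smooth odd $h$, the linearization of the inertial term at the vorticity $\Delta h$ is
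$$
L_h\zeta=B(\Delta h,\zeta)+B(\zeta,\Delta h)=\{h,\zeta\}-\{\Delta h,\Delta^{-1}\zeta\}.
$$
This is a smooth divergence free transport plus an operator of order $-1$. So $e^{\tau L_h}$, $\tau\in\mathbb R$, is a group on every $H^\sigma$, and energy estimates give
\begin{equation}\label{group}
\|e^{\tau L_h}\zeta\|_\sigma\le e^{C(h,\sigma)|\tau|}\|\zeta\|_\sigma,\qquad
\|e^{L_h}\zeta\|_0\le e^{C\|\nabla\Delta h\|_{L^\infty}}\|\zeta\|_0 .
\end{equation}
We abbreviate $L_k=L_{e_k}$. Note that $B(e_k,e_k)=0$.

\begin{Definition}
A {\bf turn} in the mode $k$ is an operator $e^{\tau L_k}$ with $|\tau|\le1$. A {\bf word} is a finite, possibly empty, product of turns. Its {\bf length} is the sum of the numbers $|\tau|$.
\end{Definition}

The inverse of a word is a word of the same length. A word of length $\ell$, in a fixed finite set of modes, has norm at most $e^{C(\sigma)\ell}$ on $H^\sigma$, however many turns it contains.

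\section{Saturation.}
We need a form of saturation in which one factor always belongs to $\mathcal K^1$. This is the notion used in \cite{PR}. For completeness we give the computation, which is close to that of \cite[Chapter 3]{Rod}.

\begin{Lemma}\label{sat}
The span $G$ of the functions $L_{k^1}\cdots L_{k^l}e_{k^0}$, with $l\ge0$ and all $k^i\in\mathcal K^1$, contains every mode.
\end{Lemma}
\begin{proof}
Define $e_n$ by the same formula for all $n\in\mathbb Z^2$. Then $L_ke_n=(1-\lambda_k/\lambda_n)\{e_k,e_n\}$, and
$$
\frac{4ab}{\pi^2}\{e_k,e_n\}=[k,n]:=\sum_{\alpha,\beta=\pm1}(\beta k_1n_2-\alpha k_2n_1)\,e_{(n_1+\alpha k_1,\,n_2+\beta k_2)} .
$$
So $[k,n]\in G$ if $k\in\mathcal K^1$, $e_n\in G$ and $\lambda_k\ne\lambda_n$. The last condition holds when $n\ne k$ and $n\ge k$ in both coordinates.

Suppose that $G$ contains the modes in $\{1,\dots,p\}^2\setminus\{(p,p)\}$, as it does for $p=3$. Modulo these modes,
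\begin{align*}
[(1,1),(j,p)]&\equiv(p+j)e_{(j-1,p+1)}+(p-j)e_{(j+1,p+1)},\qquad1\le j<p,\\
[(1,2),(2,p-1)]&\equiv(p+3)e_{(1,p+1)}+(p-5)e_{(3,p+1)}.
\end{align*}
The case $j=1$ gives $e_{(2,p+1)}$. The case $j=2$ and the second line have determinant $-4p-4$, so they give $e_{(1,p+1)}$ and $e_{(3,p+1)}$. The remaining values of $j$ then give $e_{(j,p+1)}$ for all $j\le p$. By symmetry we also get $e_{(p+1,j)}$ for $j\le p$.

To pass from $p$ to $p+1$ it remains to obtain $e_{(p,p)}$. If $p\ge4$, use $[(1,2),(p-1,p-2)]\equiv-p\,e_{(p,p)}$. If $p=3$ and $a\ne b$, use $[(1,2),(2,1)]\equiv-3e_{(3,3)}$. If $p=3$ and $a=b$, use the three pairs chosen for the square in \cite{Rod}:
\begin{align*}
[(1,1),(2,4)]&\equiv6e_{(1,5)}-6e_{(3,3)}+2e_{(3,5)},\\
[(1,2),(2,3)]&\equiv7e_{(1,5)}-e_{(3,5)},\\
[(2,1),(1,4)]&\equiv-9e_{(1,5)}-9e_{(3,3)}+7e_{(3,5)}.
\end{align*}
In each pair the eigenvalues differ, and the determinant is $60$.
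\end{proof}

\begin{Corollary}\label{diff}
Let $E'$ be the span of finitely many modes. There are constants $l_0$ and $C$, depending on $E'$, with the following property. For every $0<\delta\le1$ there are at most $C$ words $Q_j$, each made of at most $l_0$ turns in modes of $\mathcal K^1$, and linear maps $\eta_j:E'\to E$, such that
$$
\Bigl\|g-\sum_jQ_j\eta_j(g)\Bigr\|_3\le C\delta\|g\|_0,\qquad\|\eta_j(g)\|_0\le C\delta^{-l_0}\|g\|_0\qquad(g\in E').
$$
\end{Corollary}
\begin{proof}
Express a basis of $E'$ as in Lemma \ref{sat}, with $l\le l_0$. Replace each $L_k$ by $D_k=(e^{\delta L_k}-1)/\delta$ and expand the products. The error bound follows from
$$
\|D_k\zeta\|_\sigma\le C\|\zeta\|_{\sigma+1},\qquad \|(D_k-L_k)\zeta\|_\sigma\le C\delta\|\zeta\|_{\sigma+2}.\qedhere
$$
\end{proof}

The exponent $l_0$ grows with $E'$. For this reason we shall use the Corollary for just one space $E'$, fixed in the next chapter.

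\chapter{Expansions in Words of Logarithmic Length.}\label{Ch3}
This chapter proves the following.

\begin{Proposition}\label{exp}
There is a finite set of modes $\mathcal K\supset\mathcal K^1$, with span $E'$, with the following property. For every $\Lambda\ge2$ there are words $Z_1,\dots,Z_n$ in modes of $\mathcal K$ and linear maps $g_j:E_\Lambda\to E'$ such that:
\begin{enumerate}
\item $n\le\Lambda^C$, and each $Z_j$ has at most $\Lambda^C$ turns and length at most $C\log\Lambda$;
\item for all $y\in E_\Lambda$,
$$
\|g_j(y)\|_0\le\Lambda^C\|y\|_0,\qquad\Bigl\|y-\sum_jZ_jg_j(y)\Bigr\|_0\le\Lambda^{-1}\|y\|_0 .
$$
\end{enumerate}
\end{Proposition}

\section{The Weight.}
We would like to shorten any wave vector, at any point, by one of finitely many flows. On $\partial R$ this is impossible. There the differential of the flow of an odd stream function is diagonal with determinant one, so it cannot shorten the vector $(1,1)$. However, a flow can push the fluid away from the boundary. To take advantage of this we use the weight
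$$
d(x)=\sin^4\frac{\pi x_1}{a}\,\sin^2\frac{\pi x_2}{b}.
$$
The two exponents are taken different because of the corners.

Let $h$ be smooth and odd. Let $\Phi_h^t$ be the flow of $X=\nabla^\bot h$, and put $\Phi_h=\Phi^1_h$. This flow preserves area and commutes with both reflections of $\mathbb T$. The component $X_1$ vanishes for $x_1\in a\mathbb Z$, and $X_2$ vanishes for $x_2\in b\mathbb Z$. Hence
$$
c_h:=\frac{X\cdot\nabla d}{d}=\frac{4\pi}{a}X_1\cot\frac{\pi x_1}{a}+\frac{2\pi}{b}X_2\cot\frac{\pi x_2}{b}
$$
is smooth on $\mathbb T$, and $\|c_h\|_{C^0}\le C\|h\|_{C^2}$. For $(x,\xi)\in\mathbb T\times S^1$ put
$$
J_h(x)=\exp\int_0^1c_h(\Phi_h^t(x))\,dt,\qquad q_h(x,\xi)=\frac{|D\Phi_h(x)^{-T}\xi|}{J_h(x)} .
$$
The map $h\mapsto q_h$ is continuous from the $C^2$ norm to the $C^0$ norm.

We also fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $0<\rho\le1$ we put
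$$
\chi_\rho(x)=\chi\Bigl(\rho^{-1}\sin\frac{\pi x_1}{a}\Bigr)\chi\Bigl(\rho^{-1}\sin\frac{\pi x_2}{b}\Bigr).
$$

\begin{Lemma}\label{cover}
There are $n_0$ and $\gamma\ge1$ such that, for every integer $m\ge1$, there are odd trigonometric polynomials $h_1,\dots,h_{n_0}$ satisfying:
\begin{enumerate}
\item $\min_iq_{h_i}<1/2$ on $\mathbb T\times S^1$;
\item $e^{L_{h_i}}$ has norm at most $\gamma$ on $H^0$;
\item $\Delta h_i/d^{m+1}$ is a trigonometric polynomial.
\end{enumerate}
\end{Lemma}
It is essential that $n_0$ and $\gamma$ do not depend on $m$.
\begin{proof}
Fix $(x^0,\xi)$. We choose a smooth odd $h$ which, near $x^0$, is a quadratic form in $x-x^0$. Then $x^0$ is a fixed point of the flow.

If $d(x^0)\ne0$, every quadratic form is allowed, and $J_h(x^0)=1$. Choose the form so that $D\Phi_h(x^0)^{-T}\xi=\xi/e$.

If $d(x^0)=0$, take the form $\pm(x_1-x_1^0)(x_2-x_2^0)$, which has the required symmetry. Then $|D\Phi_h(x^0)^{-T}\xi|\le e$. With the appropriate sign, $c_h(x^0)$ equals $4$ on a vertical side, $2$ on a horizontal side, and $4-2=2$ at a corner. So $J_h(x^0)\ge e^2$.

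In all cases $q_h(x^0,\xi)\le1/e$. By compactness, finitely many smooth odd functions $h_1^0,\dots,h_{n_0}^0$ have property 1. All odd functions close enough to them in $C^2$ have it too.

Now fix $m$. Since $\Delta h_i^0$ is smooth and odd, it is bounded by $C|e_{(1,1)}|$. Therefore the functions $\chi_\rho\Delta h_i^0$ are bounded in $C^1$ uniformly in $\rho$. As $\rho\to0$ they converge to $\Delta h_i^0$ uniformly, hence also in $C^{1/2}$. By the Schauder estimate, $\Delta^{-1}(\chi_\rho\Delta h_i^0)\to h_i^0$ in $C^2$. Fix a small $\rho$.

The function $\chi_\rho\Delta h^0_i/d^{m+1}$ is smooth and odd. Approximate it in $C^1$ by an odd trigonometric polynomial $p_i$, and put $h_i=\Delta^{-1}(d^{m+1}p_i)$. Property 3 holds by construction. If the approximation is close enough, property 1 holds and $\|\nabla\Delta h_i\|_{L^\infty}$ is bounded independently of $m$. Property 2 then follows from \eqref{group}.
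\end{proof}

\section{One Step of the Expansion.}
Fix an integer $m\ge2$ such that
\begin{equation}\label{mchoice}
n_0\gamma\,2^{1-m}\le1/2,
\end{equation}
and fix the corresponding $h_1,\dots,h_{n_0}$. Put
$$
Y=\{d^m\theta:\theta\in H^m\},\qquad\|d^m\theta\|_Y=\|\theta\|_m .
$$
Clearly $\|y\|_0\le C\|y\|_Y$.

\begin{Lemma}\label{step}
There are bounded operators $S_0,S_1,\dots,S_{n_0}$ on $Y$ such that $S_0$ takes values in the span of finitely many modes, and
\begin{equation}\label{split}
y=S_0y+\sum_{i=1}^{n_0}e^{L_{h_i}}S_iy,\qquad\|S_iy\|_Y\le2^{1-m}\|y\|_Y\quad(1\le i\le n_0).
\end{equation}
\end{Lemma}
\begin{proof}
{\sc The flows on $Y$.} Let $h=h_i$. For $y=d^m\theta$, the equation $y_t+L_hy=0$ reads
$$
\theta_t+\{h,\theta\}+mc_h\theta=d^{-m}\nabla^\bot\Delta h\cdot\nabla\Delta^{-1}(d^m\theta).
$$
By property 3, the vector field $d^{-m}\nabla^\bot\Delta h$ is smooth. So the right-hand side is an operator of order $-1$ applied to $\theta$. Consequently $e^{-L_h}$ preserves $Y$, and Duhamel's formula gives
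\begin{equation}\label{conj}
d^{-m}e^{-L_h}(d^m\theta)=(J_h^{-m}\theta)\circ\Phi_h^{-1}+K_h\theta,\qquad\|K_h\theta\|_m\le C\|\theta\|_{m-1}.
\end{equation}

{\sc The partition.} Take a smooth partition of unity $(\psi_i)$ on $\mathbb T\times S^1$ subordinate to the open sets $\{q_{h_i}<1/2\}$. These sets are invariant under $\xi\mapsto-\xi$, and under each reflection acting on both $x$ and $\xi$. After averaging, we may suppose that the $\psi_i$ are invariant too. For $\theta=\sum_{\xi\ne0}\hat\theta(\xi)e^{\mathrm i\xi\cdot x}$ put
$$
\Psi_i\theta(x)=\sum_{\xi\ne0}\psi_i(x,\xi/|\xi|)\,\hat\theta(\xi)e^{\mathrm i\xi\cdot x}.
$$
The $\Psi_i$ are pseudodifferential operators of order zero. They preserve odd functions, and $\sum_i\Psi_i\theta=\theta$.

{\sc The estimate.} We use the following consequence of G\aa rding's inequality \cite{Tay}. If $A$ is a vector valued classical pseudodifferential operator of order $m$, whose principal symbol has modulus at most $\beta|\xi|^m$, then for every $\beta'>\beta$,
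$$
\|A\theta\|_{L^2(\mathbb T)}\le\beta'\|\nabla^m\theta\|_{L^2(\mathbb T)}+C(A,\beta')\|\theta\|_{H^{m-1}(\mathbb T)}.
$$
To obtain it, apply that inequality to $\beta'^2(-\Delta)^m-A^*A$. We take
$$
A\theta=\bigl[\nabla^m\bigl((J_{h_i}^{-m}\Psi_i\theta)\circ\Phi_{h_i}^{-1}\bigr)\bigr]\circ\Phi_{h_i}.
$$
By the chain rule, $A$ is a differential operator of order $m$ composed with $\Psi_i$. Its principal symbol has modulus $\psi_i\,q_{h_i}^m|\xi|^m\le2^{-m}|\xi|^m$. Now $\Phi_{h_i}$ preserves area, and $\|\nabla^m\theta\|_{L^2(\mathbb T)}=2\|\theta\|_m$ for odd $\theta$. With \eqref{conj} we get
$$
\|e^{-L_{h_i}}(d^m\Psi_i\theta)\|_Y\le\tfrac32\,2^{-m}\|\theta\|_m+C\|\theta\|_{m-1}.
$$
Choose $N_0$ so large that, for this constant, $C/N_0\le2^{-m-1}$. For $y=d^m\theta$ define
$$
S_0y=d^mP_{N_0}\theta,\qquad S_iy=e^{-L_{h_i}}\bigl(d^m\Psi_i(1-P_{N_0})\theta\bigr).
$$
Then \eqref{split} holds. Since $d$ is a trigonometric polynomial, $S_0y$ lies in the span of a fixed finite set of modes.
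\end{proof}

\section{Iteration. Proof of Proposition \ref{exp}.}
Let $\mathcal K\supset\mathcal K^1$ be a finite set whose span $E'$ contains the range of $S_0$ and all the $h_i$. Let $y\in E_\Lambda$. We make three approximations, each with an error at most $\|y\|_0/(3\Lambda)$.

{\sc Cutting off the boundary.} Put $y'=\chi_\rho y$. We have $\|y\|_{L^\infty}\le C\Lambda\|y\|_0$, and the set $\{\chi_\rho\ne1\}$ has area at most $C\rho$. So
$$
\|y-y'\|_0\le C\rho^{1/2}\Lambda\|y\|_0,\qquad\|y'\|_Y\le C\rho^{-7m}\Lambda^m\|y\|_0.
$$
Taking for $\rho$ a suitable negative power of $\Lambda$, we get the required error and $\|y'\|_Y\le\Lambda^C\|y\|_0$.

{\sc Repeating the splitting.} Applying \eqref{split} $\ell$ times gives
\begin{equation}\label{tree}
y'=\sum_{l=0}^{\ell-1}\ \sum_{i_1,\dots,i_l=1}^{n_0}e^{L_{h_{i_1}}}\cdots e^{L_{h_{i_l}}}\,S_0S_{i_l}\cdots S_{i_1}y'+y'',
\end{equation}
where
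$$
y''=\sum_{i_1,\dots,i_\ell=1}^{n_0}e^{L_{h_{i_1}}}\cdots e^{L_{h_{i_\ell}}}\,S_{i_\ell}\cdots S_{i_1}y' .
$$
By \eqref{mchoice},
$$
\|y''\|_0\le C(n_0\gamma2^{1-m})^\ell\|y'\|_Y\le C2^{-\ell}\|y'\|_Y .
$$
So some $\ell\le C\log\Lambda$ gives the required error. The double sum in \eqref{tree} then has at most $\Lambda^C$ terms. The vectors $S_0S_{i_l}\cdots S_{i_1}y'$ are our $g_j(y)$. They belong to $E'$, are linear in $y$, and have norm at most $\Lambda^C\|y\|_0$.

{\sc Replacing the flows by words.} Write $h_i=\sum_{k\in\mathcal K}h_{ik}e_k$, so that $L_{h_i}=\sum_kh_{ik}L_k$. For a large integer $p$, replace $e^{L_{h_i}}$ by the word $\bigl(\prod_ke^{h_{ik}L_k/p}\bigr)^p$. Its length does not depend on $p$. Taylor's formula gives
$$
\Bigl\|\prod_ke^{h_{ik}L_k/p}\zeta-e^{L_{h_i}/p}\zeta\Bigr\|_0\le Cp^{-2}\|\zeta\|_2 .
$$
By \eqref{group} and a telescoping sum, each term of \eqref{tree} changes by at most $C\ell e^{C\ell}p^{-1}\|g_j(y)\|_2$. All norms on $E'$ are equivalent, so some $p\le\Lambda^C$ gives the required total error. The resulting words $Z_j$ have at most $C\ell p$ turns and length at most $C\ell$. \qed

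\chapter{Polynomial Cost in Observed Component.}\label{Ch4}
We now show that the nonlinear system can add a given trigonometric polynomial to its state, in a short time and at polynomial cost.

\begin{Proposition}\label{add}
For $0\le\nu\le1$ and $\Lambda\ge2$ there are a time $0<t_*\le1/\Lambda$ and an affine map $y\mapsto f_y$, from $E_\Lambda$ to piecewise constant $E$-valued controls on $[0,t_*]$, with the following property. Suppose that
$$
1\le M\le\Lambda,\qquad\|\omega_0\|_0\le M,\qquad\|\varphi\|_0\le M,\qquad\|y\|_0\le\Lambda .
$$
Then $\|f_y\|_\infty\le\Lambda^C$, and the solution of \eqref{vort} from $\omega_0$ with control $f_y$ satisfies
$$
\omega(t_*)=\omega_0+y+\mathcal E(y),\qquad\|\mathcal E(y)\|_{-1}\le1/\Lambda,\qquad\|\mathcal E(y)\|_0\le4M .
$$
\end{Proposition}

A direct use of Gronwall's inequality would lose a factor $\exp(\Lambda^C)$. The first step of the proof is a stability estimate that avoids this loss. The second step builds the control.

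\section{First Step. Stability.}
\begin{Definition}
A {\bf schedule} consists of a partition of $[0,t_*]$ into finitely many intervals, a control $f$ that is constant on each of them, and a {\bf carrier} $\Omega$. On each interval, $\Omega$ is a constant multiple, possibly zero, of $e^{-\nu\lambda_kt}e_k$ for some $k$.

A {\bf linear trajectory} of the schedule is a function $z$, smooth and odd in $x$, such that
$$
z_t+L_{\Delta^{-1}\Omega(t)}z=f\quad\text{on each interval},\qquad\Omega+z\ \text{is continuous on }[0,t_*].
$$
\end{Definition}

On each interval the carrier solves the unforced equation exactly. Let $\mathcal U(t,t')$ be the propagator of $\zeta_t+L_{\Delta^{-1}\Omega(t)}\zeta=0$ on $[0,t_*]$.

\begin{Lemma}\label{stab}
Let $\omega$ solve \eqref{vort} with the control of a schedule. Let $z$ be a linear trajectory, and put $r=\omega-\Omega-z$. Let $\Theta,M\ge1$ and $\kappa>0$ satisfy
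\begin{gather*}
\sup_{t,t'}\|\mathcal U(t,t')\|_{H^{-2}\to H^{-2}}\le\Theta,\qquad\int_0^{t_*}\|\nabla\Omega\|_{L^\infty}\,dt\le\Theta,\\
\|r(0)\|_0\le M,\qquad\|\varphi\|_0\le M,\qquad\|r(0)\|_{-2}+\int_0^{t_*}(1+\|z\|_3)^2\,dt\le\kappa .
\end{gather*}
If $\Theta^3M\kappa\le c$, then on $[0,t_*]$
$$
\|r(t)\|_0\le2M,\qquad\|r(t)\|_{-1}\le C(\Theta M^3\kappa)^{1/2}.
$$
\end{Lemma}
\begin{proof}
The function $r$ is continuous in time with values in $H^0$. We write its equation in two ways:
\begin{align}
r_t+L_{\Delta^{-1}\Omega}\,r&=\varphi+\nu\Delta(z+r)-B(z+r,z+r),\label{r1}\\
r_t+B(\omega,r)-\nu\Delta r&=\varphi+\nu\Delta z-B(z,z)-B(r,\Omega+z).\label{r2}
\end{align}
Consider an initial interval on which $\|r\|_0\le2M$. By Lemma \ref{bil} with $\mu=0$, the right-hand side of \eqref{r1} has $H^{-2}$-norm at most $CM^2(1+\|z\|_3)^2$. Duhamel's formula gives $\|r(t)\|_{-2}\le C\Theta M^2\kappa$. Hence
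$$
\|r(t)\|_{-1}\le\|r(t)\|_0^{1/2}\|r(t)\|_{-2}^{1/2}\le C(\Theta M^3\kappa)^{1/2}.
$$
Next multiply \eqref{r2} by $r$. The transport term vanishes, and
$$
\|B(r,\Omega+z)\|_0\le\|\nabla(\Omega+z)\|_{L^\infty}\|r\|_{-1}.
$$
Since $\|\nabla z\|_{L^\infty}\le C\|z\|_3$, we obtain
$$
\|r(t)\|_0\le M+CM\kappa+C\Theta(\Theta M^3\kappa)^{1/2}\le\tfrac32M,
$$
if $c$ is small. So the initial interval extends to all of $[0,t_*]$.
\end{proof}

\section{Second Step. Imitation.}
We prove Proposition \ref{add}. Apply Proposition \ref{exp} with a fixed large power of $\Lambda$ in place of $\Lambda$. For $y\in E_\Lambda$ with $\|y\|_0\le\Lambda$, the difference $y-\sum_jZ_jg_j(y)$ is then at most $1/(4\Lambda)$ in both $H^0$ and $H^{-1}$, and $\|g_j(y)\|_0\le\Lambda^C$.

\subsection{The Plan.}
We call the map $z\mapsto z+g$ a \emph{kick} by $g$. Given a word $Z$, the sequence
\begin{equation}\label{exc}
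\text{the turns of }Z^{-1},\qquad\text{a kick by }g,\qquad\text{the turns of }Z
\end{equation}
sends $z$ to $z+Zg$. The \emph{plan} is to perform \eqref{exc} for all the pairs $(Z_j,g_j(y))$, one after another.

The plan has at most $\Lambda^C$ operations. The turns of each completed sequence \eqref{exc} cancel exactly. So, at any stage, the product of all the turns made so far equals a word of length at most $C\log\Lambda$.

\subsection{The Schedule.}
Let $l_0$ be given by Corollary \ref{diff} for the space $E'$. Let $s$ be a large number, to be chosen last, and put
$$
\delta=s^{-2},\qquad s_2=s^{4l_0+3},\qquad s_3=s_2^3 .
$$
We describe four pieces of schedule, together with their effect on a linear trajectory.

\emph{Basic kick by $\eta\in E$.} This is one interval of duration $1/s_3$, with $f=s_3\eta$ and $\Omega=0$. It sends $z$ to $z+\eta$.

\emph{Basic turn $e^{\tau L_k}$, $k\in\mathcal K^1$.} Put
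$$
\alpha(t)=-s_2\operatorname{sign}(\tau)\,e^{-\nu\lambda_kt},\qquad\Omega(t)=\alpha(t)\Delta e_k .
$$
For large $s$ there is $t_1\le2/s_2$ with $\int_0^{t_1}\alpha\,dt=-\tau$. The piece consists of a basic kick by $\Omega(0)$, then a \emph{free interval} of duration $t_1$ with $f=0$ and carrier $\Omega$, and then a basic kick by $-\Omega(t_1)$.

Since $\Omega+z$ is continuous, $z$ jumps by $-\Omega(0)$ at the start of the free interval and by $\Omega(t_1)$ at its end. These jumps cancel the two kicks. On the free interval $z_t+\alpha L_kz=0$. So the piece sends $z$ exactly to $e^{\tau L_k}z$.

\emph{Compound kick by $g\in E'$.} Perform \eqref{exc} for all the pairs $(Q_j,\eta_j(g))$ of Corollary \ref{diff}, using basic turns and basic kicks. This takes at most $C$ intervals. It adds $g$ to $z$, with an additive error at most $C\delta\|g\|_0$ in $H^3$. Its turns cancel exactly and have bounded total length.

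\emph{Compound turn $e^{\tau L_k}$, $k\in\mathcal K$.} Proceed as for a basic turn, with $s$ in place of $s_2$ and compound kicks in place of basic kicks. The effect is $e^{\tau L_k}$, apart from the errors of the two kicks. No force in the mode $k$ is needed, because the carrier is a free solution.

Our schedule performs the plan by compound kicks and compound turns. Its partition and its carrier do not depend on $y$ or $\omega_0$. Its control $f_y$ is $E$-valued and affine in $y$. The carrier vanishes on the first and last intervals.

\subsection{The Estimates.}
At every time, $\mathcal U(t,0)$ equals a word of length at most $C\log\Lambda$. Each of the at most $\Lambda^C$ free intervals contributes at most $C$ to $\int\|\nabla\Omega\|_{L^\infty}dt$. So there is $\Theta=\Lambda^C$, \emph{independent of $s$}, which bounds this integral and the norms of $\mathcal U(t,t')$ on $H^{-2}$ and on $H^3$.

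Choose $\kappa$, a negative power of $\Lambda$, so small that, with the constants of Lemma \ref{stab},
$$
\kappa\le1/\Lambda,\qquad\Theta^3\Lambda\kappa\le c,\qquad C(\Theta\Lambda^3\kappa)^{1/2}\le1/(4\Lambda).
$$
Let $z$ be the linear trajectory with $z(0)=P_{N'}\omega_0$, where $N'=(2\Lambda/\kappa)^{1/2}$. Then
$$
\|r(0)\|_0\le M,\qquad\|r(0)\|_{-2}\le\kappa/2,\qquad\|z(0)\|_3\le\Lambda^C .
$$

Let $s$ be at least a large power of $\Lambda$. Every compound kick is then by a vector of norm at most $Cs$, so its error is at most $C\delta s=C/s$. After propagation by $\mathcal U$, these errors add up to at most $\Lambda^C/s$ in $H^3$. Thus
\begin{equation}\label{zend}
\Bigl\|z(t_*)-z(0)-\sum_jZ_jg_j(y)\Bigr\|_3\le\Lambda^C/s,
\end{equation}
and $\|z\|_3\le\Lambda^C$ between the operations of the plan. Inside a compound kick, the vectors $\eta_j(g)$ have norm at most $Cs^{2l_0+1}$. We therefore have the following bounds.
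\begin{center}
\begin{tabular}{lcc}
Intervals & Bound for $\|z\|_3$ & Bound for total duration\\ \hline
free intervals of compound turns & $\Lambda^C$ & $\Lambda^C/s$\\
free intervals of basic turns & $Cs^{2l_0+1}$ & $\Lambda^C/s_2$\\
basic kicks & $Cs_2$ & $\Lambda^C/s_3$
\end{tabular}
\end{center}
By the choice of $s_2$ and $s_3$,
$$
t_*\le\int_0^{t_*}(1+\|z\|_3)^2dt\le\Lambda^C/s .
$$
Now take for $s$ a power of $\Lambda$ so large that this is at most $\kappa/2$, and that the vector in \eqref{zend} is at most $1/(4\Lambda)$ in both $H^0$ and $H^{-1}$. Lemma \ref{stab} gives $\|r(t)\|_0\le2M$ and $\|r(t)\|_{-1}\le1/(4\Lambda)$. Since
$$
\mathcal E(y)=r(t_*)-r(0)+\bigl(z(t_*)-z(0)-y\bigr),
$$
both bounds on $\mathcal E(y)$ follow. Finally, $\|f_y\|_\infty\le Cs_2s_3\le\Lambda^C$. \qed

\section{Proof of Theorem \ref{T1}.}
Let $\omega_1$ be the vorticity of $u_1$. Put $\Lambda=5MN/(\varepsilon T)$, and take $t_*$ from Proposition \ref{add}. Apply no control up to time $T-t_*$. By \eqref{ens}, the state $\omega'$ reached satisfies $\|\omega'\|_0\le2M$.

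On $[T-t_*,T]$ use Proposition \ref{add}, with $2M$ in place of $M$ and with
$$
y(p)=P_\Lambda(\omega_1-\omega')+p,\qquad p\in E_N,\quad\|p\|_{-1}\le1/\Lambda .
$$
This is allowed, since $\|y(p)\|_0\le3M+N/\Lambda\le\Lambda$. The map $p\mapsto-P_N\mathcal E(y(p))$ is continuous and sends this ball of $E_N$ into itself. By Brouwer's theorem it has a fixed point $p$. For the corresponding control,
$$
\omega(T)-\omega_1=(1-P_\Lambda)(\omega'-\omega_1)+(1-P_N)\mathcal E(y(p)).
$$
Hence $P_N\omega(T)=P_N\omega_1$ and $\|\omega(T)-\omega_1\|_{-1}\le(3M+1)/\Lambda\le\varepsilon$. The control is bounded by $\Lambda^C$. \qed

\chapter{The Cost of $\mathbf L^2$-Approximate Controllability.}\label{Ch5}
In this chapter $\nu>0$. The error left by Proposition \ref{add} is only polynomially small. To do better, we aim at a set of finite codimension, from which the uncontrolled equation arrives exponentially close to the target.

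\section{A Two-Point Problem.}
Assume the hypotheses of Theorem \ref{T2}. Thus $\omega_1,\varphi\in E_N$, and both have $H^0$-norm at most $M$. For a large constant $C_0$, depending only on $R$, put
$$
K=\Bigl(\frac{C_0MN\log(1/\varepsilon)}{\nu T}\Bigr)^4,\qquad\tau=K^{-7/4},\qquad P=P_K,\qquad Q=1-P .
$$

\begin{Lemma}\label{two}
There is a continuous map $\Gamma$, from the ball $\|q\|_0\le10M$ of $QH^0$ to the ball of radius $32M$ of $E_K$, such that the solution of \eqref{vort} with $f=0$ and $\omega(0)=\Gamma(q)+q$ satisfies
$$
P\omega(\tau)=\omega_1,\qquad\|Q\omega(\tau)\|_0\le\varepsilon .
$$
\end{Lemma}
\begin{proof}
We follow the Lyapunov--Perron method, solving backwards for the low modes and forwards for the high ones:
\begin{align*}
P\omega(t)&=e^{\nu(t-\tau)\Delta}\omega_1-\int_t^\tau e^{\nu(t-t')\Delta}\bigl(\varphi-PB(\omega,\omega)\bigr)\,dt',\\
Q\omega(t)&=e^{\nu t\Delta}q-\int_0^te^{\nu(t-t')\Delta}QB(\omega,\omega)\,dt' .
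\end{align*}
We treat this as a fixed point problem in $C([0,\tau],H^0)$, with the norm
$$
\|\omega\|_*=\sup_t\|e^{\mu_t}\omega(t)\|_0,\qquad\mu_t(\xi)=\nu Kt\min(|\xi|,K).
$$
Each $\mu_t$ is subadditive. The weighted multiplier from time $t'$ to time $t$ is
$$
e^{\mu_t(\xi)-\mu_{t'}(\xi)-\nu|\xi|^2(t-t')}=
\begin{cases}
e^{-\nu|\xi|(K-|\xi|)(t'-t)},&|\xi|\le K,\ t'\ge t,\\
e^{-\nu(|\xi|^2-K^2)(t-t')},&|\xi|>K,\ t'\le t.
\end{cases}
$$
In both cases it is at most $1$. On $E_N$ we have $\mu_t\le NK^{-3/4}\le1$. So the terms containing $\omega_1$, $\varphi$ and $q$ have total norm at most $eM+eM+10M\le16M$.

Treating $|\xi|\le2K$ and $|\xi|>2K$ separately, we see that $|\xi|^{3/2}$ times the multiplier is at most $CK^{3/2}+C(\nu|t-t'|)^{-3/4}$. By Lemma \ref{bil}, the terms containing $B$ define a bilinear map of norm at most
$$
C\bigl(K^{3/2}\tau+\nu^{-3/4}\tau^{1/4}\bigr)\le C\nu^{-3/4}K^{-1/4}\le\frac{C}{C_0M}.
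$$
For large $C_0$ we therefore have a contraction of the ball $\|\omega\|_*\le32M$. Its fixed point depends continuously on $q$. Put $\Gamma(q)=P\omega(0)$.

The fixed point is a weak solution of \eqref{vort} with $f=0$. By uniqueness it is the solution from $\Gamma(q)+q$. It satisfies $P\omega(\tau)=\omega_1$ and
$$
\|Q\omega(\tau)\|_0\le32Me^{-\nu K^2\tau}=32Me^{-\nu K^{1/4}}\le32M\varepsilon^{C_0M}\le\varepsilon .\qedhere
$$
\end{proof}

\begin{Remark}
No spectral gap is used. The time $\tau$ is short enough for the inertial term to be a perturbation, and long enough for viscosity to act at frequency $K$.
\end{Remark}

\section{Proof of Theorem \ref{T2}.}
Take $t_*$ from Proposition \ref{add} with $\Lambda=K$. Then $t_*+\tau\le2/K\le T$. Apply no control up to time $T-\tau-t_*$, reaching a state $\omega'$ with $\|\omega'\|_0\le2M$.

Next apply $f_y$, where $y\in E_K$ and $\|y\|_0\le42M\le K$. By Proposition \ref{add}, with $2M$ in place of $M$, the state at time $T-\tau$ is
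$$
y+w(y),\qquad w(y)=\omega'+\mathcal E(y),\qquad\|w(y)\|_0\le10M .
$$
Since $\nu>0$, the map $w$ is continuous with values in $H^0$. So
$$
y\mapsto\Gamma(Qw(y))-Pw(y)
$$
is a continuous map of the ball $\|y\|_0\le42M$ of $E_K$ into itself. By Brouwer's theorem it has a fixed point $y$. For this $y$, the state at time $T-\tau$ is $\Gamma(q)+q$ with $q=Qw(y)$.

Apply no control on $[T-\tau,T]$. By Lemma \ref{two}, $P\omega(T)=\omega_1$ and
$$
\|\omega(T)-\omega_1\|_{-1}\le\|Q\omega(T)\|_0\le\varepsilon.
$$
The control is bounded by $K^C$. \qed

\section{Proof of Theorem \ref{T3}.}
Here $c_1$ and $C_1$ may depend on $R,\nu,T,u_0,F$ and $|u_1|$.

{\sc The upper bound.} If $T>1$, apply no control up to time $T-1$. So we may assume $T\le1$. Take $N$ with $N(\varepsilon/2)\le N\le C_1N(\varepsilon/2)$ and $F\in P_NH$. Since $\|P_Nu_1\|\le N|u_1|$, Theorem \ref{T2} applies to the target $P_Nu_1$, with $M=C_1N$ and precision $\varepsilon/2$. This gives the upper bound.

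{\sc The lower bound.} Let $v$ be any control with $|u(T)-u_1|\le\varepsilon$, and put $M_1=1+\|v\|_\infty$. By \eqref{ens}, $\|\omega(t)\|_0\le C_1M_1$ on $[0,T]$.

Consider the last interval of length $\tau\le\min(1,T)$, and measure time from its start. On it we solve the ordinary forward Duhamel equation in the norm $\|\cdot\|_*$, now with the subadditive weight $\mu_t(\xi)=|\xi|\sqrt{\nu t}$. The weighted multiplier is at most $e^{\beta-\beta^2}$, where $\beta=|\xi|\sqrt{\nu(t-t')}$. So it is bounded, and its product with $|\xi|^{3/2}$ is at most $C(\nu(t-t'))^{-3/4}$.

The forces $\varphi$ and $f$ lie in a fixed finite span of modes. Hence the terms containing the data have norm at most $C_1M_1$. By Lemma \ref{bil}, the bilinear term has norm at most $C_1\tau^{1/4}$. For $\tau=c_1M_1^{-4}$ we again have a contraction, and uniqueness gives $\|\omega\|_*\le C_1M_1$. Therefore
$$
|u(T)-P_Nu(T)|\le C_1M_1\exp(-c_1N/M_1^2)\qquad\text{for all }N\ge1.
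$$
The right-hand side is at most $\varepsilon$ for $N=C_1M_1^3\log(1/\varepsilon)$, with a larger $C_1$. For this $N$ we have $|u_1-P_Nu_1|\le2\varepsilon$. Thus
$$
N(2\varepsilon)\le C_1(1+\|v\|_\infty)^3\log(1/\varepsilon).
$$
Taking the infimum over $v$ completes the proof. \qed

\end{document}
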